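\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Optimal Randomized Response under Local Information Privacy:
A Proof by One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In this paper, we give a short proof of the main theorem of Jiang, Li and
Tandon on data aggregation under local information privacy (LIP). The theorem
says that the mean square error is minimized by reporting the true value with
probability $1-e^{-\epsilon}$ and a fresh sample from the prior otherwise. By
expanding one square, we write the error of any mechanism and any estimator as
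a constant plus a sum of squares, weighted by the slacks of the privacy
constraints. For the mechanism above, a linear estimator makes every term
vanish. The proof uses no derivatives, extreme points or data processing
inequality, and it computes no posterior. As its authors later observed, the
original statement needs every prior probability to be at least
$1/(1+e^{\epsilon})$, since otherwise the mechanism is not private. We prove
optimality on this entire range, against all finite output alphabets. The same
identity gives the minimum error and determines all optimal mechanisms.
\end{abstract}
\begin{IEEEkeywords}
local information privacy, randomized response, mean square error, sum of
squares
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{S}{tatistics} of personal data are often collected by a party
whom the data owners do not trust. Each owner can protect herself by
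randomizing her value before sending it, at some cost in the accuracy of the
aggregate. The design problem is to find the randomization that costs least at
a given level of privacy.

\subsection{Local Privacy Notions}

Randomized response (RR) goes back to Warner \cite{warner}. Its privacy is now
usually measured by local differential privacy (LDP), which compares the output
distributions of any two inputs and makes no reference to a prior. When a prior
is available, one can instead limit how far an output moves an observer's
belief. This is the information privacy of Calmon and Fawaz \cite{calmon}.
Its local form, LIP, was developed in \cite{cns,jlt,tifs}.

\subsection{Optimal Mechanism under Local Information Privacy}

Jiang, Li and Tandon \cite[Theorem~3]{jlt} state that, for an input with prior
$(P_1,\dots,P_d)$, the $\epsilon$-LIP mechanism with the least mean square
error (MSE) has transition probabilities
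\begin{equation}\label{eq:qstar}
q^*_{mm}=1-\frac{1-P_m}{e^{\epsilon}},\qquad
q^*_{mk}=\frac{P_k}{e^{\epsilon}}\quad(k\ne m).
\end{equation}
Their results on output range, bounded priors and local hashing are built on
this theorem.

The statement in \cite{jlt} puts no condition on the prior, and in that form it
is false: $\mathbf q^*$ may violate LIP (see Section~\ref{sec:eval}). The
authors' correction \cite{correction} supplies the missing condition, which for
$\epsilon>0$ is
\begin{equation}\label{eq:range}
P_{\min}:=\min_m P_m\ \ge\ \frac{1}{1+e^{\epsilon}}.
\end{equation}
We prove the theorem in every case in which it is true.

\subsection{Related Work}\label{sec:related}

The argument in \cite[Appendix~D]{jlt} finds the unconstrained extrema of the
objective, studies its monotonicity in each transition probability by
differentiation, and then examines which constraints become tight first. The
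correction \cite{correction} determines when $\mathbf q^*$ is private but does
not revisit optimality. The mechanism \eqref{eq:qstar} and the threshold
\eqref{eq:range} are both due to these authors.

A second approach is geometric. Optimal mechanisms are described through
extreme points by Kairouz \textit{et al.} \cite{kov} for LDP, and by Grosse
\textit{et al.} \cite{extremal} for pointwise maximal leakage. When posteriors
are confined to a compact convex set, Xu and Zhao \cite[Proposition~1]{xuzhao}
show that the maximal signals in the order of Blackwell \cite{blackwell} are
those whose posteriors are extreme points. Ercan
\cite[Proposition~28.25]{ercan} shows that a greatest private channel exists
exactly when the set of permitted posteriors is a simplex. Specializing these
ideas to LIP gives the shortest alternative proof that we know. We compare it
with ours in Section~\ref{sec:compare}.

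Two ingredients of our proof have earlier sources. Subtracting a common measure
from all rows of a channel is Doeblin's minorization device; see
\cite{doeblin}. Testing a lower bound on the posterior-to-prior ratio against
nonnegative cost functions is the viewpoint of Grosse \textit{et al.}
\cite{density} and Saeidian \textit{et al.} \cite{pmc}, who also show that this
lower bound can make the upper bound redundant. What we add is a particular
quadratic cost for which the test gives the MSE exactly. We have not found the
resulting identity in earlier work. None of the cited results is used in our
proofs.

\subsection{Main Contributions}

(1) We prove the optimality theorem from a single identity
(Lemma~\ref{lem:id} and Theorem~\ref{thm:main}). These two statements, with the
reformulation in Section~\ref{sec:problem}, form the whole proof.

(2) From the equality case of the identity, we determine all optimal mechanisms
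under \eqref{eq:range}. We also show that no private mechanism matches the
error of $\mathbf q^*$ when \eqref{eq:range} fails (Theorem~\ref{thm:unique}).

(3) We obtain the minimum errors for weighted summation and histogram
estimation under \eqref{eq:range} in closed form.

\subsection{Paper Organization}

Sections~\ref{sec:def} and~\ref{sec:model} fix the privacy constraint and the
optimization problem. Section~\ref{sec:design} contains the proof and its
consequences. Section~\ref{sec:eval} works through an example on each side of
the threshold, and Section~\ref{sec:con} concludes.

\section{Privacy Definitions}\label{sec:def}

Let $X$ take distinct real values $a_1,\dots,a_d$ with probabilities
$P_1,\dots,P_d>0$. A mechanism $\mathbf q$ produces an output $Y$ in a finite
set $\mathcal Y$. Write
\[
q_{mk}=\Pr(Y=k\mid X=a_m),\qquad \lambda_k=\sum_m P_mq_{mk}.
\]
Outputs with $\lambda_k=0$ never occur and are discarded. As in
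\cite[Theorem~3]{jlt}, the prior is fixed and the secret is the input itself.

\begin{defi}[$\epsilon$-LIP \cite{jlt}]
A mechanism $\mathbf q$ is $\epsilon$-LIP if, for all $m$ and $k$,
\begin{equation}\label{eq:lip}
e^{-\epsilon}\lambda_k\le q_{mk}\le e^{\epsilon}\lambda_k.
\end{equation}
\end{defi}

When $\epsilon=0$, the private mechanisms are those with $Y$ independent of
$X$. They all have the same error, and $\mathbf q^*$ is one of them. From now
on $\epsilon>0$, and we put
\[
\beta=1-e^{-\epsilon}\in(0,1).
\]
In this notation, \eqref{eq:qstar} reads
$q^*_{mk}=\beta\,\ind{m=k}+e^{-\epsilon}P_k$.

\section{Models and Problem Formulation}\label{sec:model}

\subsection{System Model}

A user holds $X$ and releases $Y$. A curator, who knows the prior and the
mechanism, forms an estimate $\hat X$ that takes a value $\hat x_k$ when $Y=k$.
We treat one user until Section~\ref{sec:app}. Subtracting a constant from all
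the $a_m$ and $\hat x_k$ changes neither the privacy nor the error. We
therefore assume $E[X]=0$ and write $\sigma^2=E[X^2]$.

\subsection{Problem Formulation}\label{sec:problem}

The problem in \cite[Theorem~3]{jlt} is
\begin{equation}\label{eq:problem}
\max_{\mathbf q}\ \Var(E[X|Y])\qquad\text{s.t. \eqref{eq:lip}}.
\end{equation}
There $|\mathcal Y|=d$, whereas we allow any finite $\mathcal Y$. The
conditional mean minimizes the MSE, so by the law of total variance,
\begin{equation}\label{eq:mmse}
\min_{\hat X}E[(X-\hat X)^2]=\sigma^2-\Var(E[X|Y]).
\end{equation}
Thus \eqref{eq:problem} asks us to minimize the MSE over the mechanism and the
estimator together. We keep the estimator free. The MSE is then linear in
$\mathbf q$, while substituting the conditional mean would make it a rational
function.

\section{Mechanism Design and Utility-Privacy Tradeoff}\label{sec:design}

\subsection{Optimal RR Mechanism under the M-ary Model}

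We first express the MSE through the slacks of the left inequality in
\eqref{eq:lip}.

\begin{lem}\label{lem:id}
For every mechanism and every estimator,
\begin{multline}\label{eq:id}
E[(X-\hat X)^2]=(1-\beta^2)\sigma^2\\
+\frac1\beta\sum_{m,k}P_m\,(q_{mk}-e^{-\epsilon}\lambda_k)\,
(\hat x_k-\beta a_m)^2 .
\end{multline}
\end{lem}

\begin{proof}
The weights $P_mq_{mk}$ are the joint law of $X$ and $Y$. The weights
$P_m\lambda_k$ are the product of the marginals, under which the cross term of
the square vanishes because $E[X]=0$. Hence the sum equals
\begin{align*}
&E[(\hat X-\beta X)^2]-(1-\beta)\bigl(E[\hat X^2]+\beta^2\sigma^2\bigr)\\
&\quad=\beta\bigl(E[\hat X^2]-2E[X\hat X]+\beta^2\sigma^2\bigr)\\
&\quad=\beta\bigl(E[(X-\hat X)^2]-(1-\beta^2)\sigma^2\bigr).\qedhere
\end{align*}
\end{proof}

\begin{thm}[Optimal RR-LIP mechanism]\label{thm:main}
For every prior and every $\epsilon>0$:
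\begin{itemize}
\item[(i)] every $\epsilon$-LIP mechanism has
$\Var(E[X|Y])\le\beta^2\sigma^2$, and $\mathbf q^*$ has
$\Var(E[X|Y])=\beta^2\sigma^2$;
\item[(ii)] $\mathbf q^*$ is $\epsilon$-LIP if and only if \eqref{eq:range}
holds.
\end{itemize}
Consequently, $\mathbf q^*$ solves \eqref{eq:problem} if and only if
\eqref{eq:range} holds, and the minimum MSE is then $(1-\beta^2)\sigma^2$.
\end{thm}

\begin{proof}
Under the left inequality in \eqref{eq:lip}, every term of the sum in
\eqref{eq:id} is nonnegative, so every estimator has MSE at least
$(1-\beta^2)\sigma^2$. For $\mathbf q^*$ we have
$\lambda_k=\beta P_k+e^{-\epsilon}P_k=P_k$, and so
\[
q^*_{mk}-e^{-\epsilon}\lambda_k=\beta\,\ind{m=k}.
\]
Thus $\mathbf q^*$ satisfies the left inequality, and the choice
$\hat x_k=\beta a_k$ makes every term of the sum zero. By \eqref{eq:mmse}, this
proves (i). The right inequality in \eqref{eq:lip} for $\mathbf q^*$ reads
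\[
\beta\,\ind{m=k}\le(e^{\epsilon}-e^{-\epsilon})P_k=\beta(1+e^{\epsilon})P_k ,
\]
which holds for all $m,k$ exactly when \eqref{eq:range} does.
\end{proof}

The identity explains the form of the mechanism. An estimate $\hat x_k$ can
equal only one of the points $\beta a_1,\dots,\beta a_d$. Slack left at any
other input is paid for in error, so all but one of the lower constraints on
each output should be tight. For data with mean $\mu$, the optimal estimate
under $\mathbf q^*$ is $\mu+\beta(a_k-\mu)$, the reported value shrunk toward
the prior mean.

\subsection{Uniqueness and Optimal Output Range}

Call $\mathbf q$ a \emph{splitting} of $\mathbf q^*$ if $\mathcal Y$ has a
partition $\mathcal Y_1,\dots,\mathcal Y_d$, with a probability vector
$(r_k)_{k\in\mathcal Y_j}$ on each part, such that
\begin{equation}\label{eq:split}
q_{mk}=q^*_{mj}\,r_k\qquad\text{for all $m$, $j$ and }k\in\mathcal Y_j.
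\end{equation}
Such a mechanism runs $\mathbf q^*$ and reports the result under one of several
names. The next theorem, proved in Appendix~\ref{app:unique}, says that there
is no other freedom.

\begin{thm}[Equality case]\label{thm:unique}
If \eqref{eq:range} holds, the solutions of \eqref{eq:problem} are exactly the
splittings of $\mathbf q^*$. If \eqref{eq:range} fails, every $\epsilon$-LIP
mechanism has $\Var(E[X|Y])<\beta^2\sigma^2$.
\end{thm}

Under \eqref{eq:range}, it follows that fewer than $d$ outputs are strictly
worse, more than $d$ outputs are no better, and the optimum with $d$ outputs is
unique up to relabeling. On this range, we thus also recover the output range
result of \cite[Lemma~4]{jlt}.

\subsection{Comparison with the Geometric Argument}\label{sec:compare}

The approach of \cite{xuzhao,ercan} leads to Theorem~\ref{thm:main} in four
steps. One passes from mechanisms to distributions of posteriors. One shows
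that, under \eqref{eq:range}, the permitted posteriors form the simplex with
vertices $e^{-\epsilon}P+\beta\delta_j$, where $\delta_j$ is the point mass at
$a_j$. One then spreads each posterior onto the vertices, and identifies the
result with $\mathbf q^*$ by uniqueness of barycentric coordinates. Finally,
one applies Jensen's inequality. In terms of channels, this amounts to
factoring every private mechanism through $\mathbf q^*$ and applying a data
processing inequality.

That argument is also short, and it covers every convex utility of the
posterior, which is more than \eqref{eq:problem} asks. For \eqref{eq:problem},
Lemma~\ref{lem:id} replaces all four steps by the expansion of a square. It
needs no auxiliary channel and no comparison between two mechanisms. It also
displays the optimal value, the optimal estimator and the exact excess error of
every competing scheme.

\begin{rmk}
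It matters that the measure subtracted in \eqref{eq:id} is the output marginal.
The channel that erases $X$ with probability $e^{-\epsilon}$ satisfies
Doeblin's condition $q_{mk}\ge e^{-\epsilon}\nu_k$, with $\nu$ the point mass
at the erasure symbol. Yet it has $\Var(E[X|Y])=\beta\sigma^2$. The factor
$\beta^2$ therefore does not follow from Doeblin's condition alone.
\end{rmk}

\subsection{Applications to Data Aggregation}\label{sec:app}

Now let $N$ users hold independent inputs $X_i\in\{a_1,\dots,a_d\}$, not
necessarily centered, with priors $P^i$. They apply $\epsilon$-LIP mechanisms
independently, and the curator sees $\bar Y=(Y_1,\dots,Y_N)$.

\begin{cor}\label{cor:agg}
Suppose that each $P^i$ satisfies \eqref{eq:range}, and let
$S=\sum_i f_i(X_i)$ for real functions $f_i$. The minimum MSE for estimating
$S$ is $(1-\beta^2)\sum_i\Var(f_i(X_i))$. It is attained when each user applies
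\eqref{eq:qstar} with her own prior.
\end{cor}

\begin{proof}
The pairs $(X_i,Y_i)$ are independent, so
$E[S|\bar Y]=\sum_iE[f_i(X_i)|Y_i]$. The individual errors are independent with
mean zero, and so their mean squares add. The proofs of Lemma~\ref{lem:id} and
Theorem~\ref{thm:main} do not use that the $a_m$ are distinct. They therefore
apply to user $i$ with $a_m$ replaced by $f_i(a_m)-E[f_i(X_i)]$.
\end{proof}

\textbf{Weighted Summation:} For $S=\sum_i(c_iX_i+b_i)$, the minimum MSE is
$(1-\beta^2)\sum_ic_i^2\Var(X_i)$.

\textbf{Histogram Estimation:} The mechanism in Corollary~\ref{cor:agg} does
not depend on the $f_i$. It is thus optimal for all the counts
$\sum_i\ind{X_i=a_m}$ at once, and the minimum total MSE is
$(1-\beta^2)\sum_i\bigl(1-\sum_m(P^i_m)^2\bigr)$.

\section{Evaluation}\label{sec:eval}

We use the example of \cite{jlt}, in which $X\in\{1,2,3\}$ has prior
$(0.1,0.2,0.7)$. The mean is $2.6$, the variance is $0.44$, and
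\eqref{eq:range} becomes $e^{\epsilon}\ge9$.

For $e^{\epsilon}=10$ we have $\beta=0.9$ and
\[
\mathbf q^*=\begin{pmatrix}
0.91&0.02&0.07\\ 0.01&0.92&0.07\\ 0.01&0.02&0.97
\end{pmatrix}.
\]
All ratios $q^*_{mk}/\lambda_k$ lie in $[0.1,\,9.1]$, so the mechanism is
private. The three estimates are $1.16$, $2.06$ and $2.96$, and the minimum MSE
is $0.19\times0.44=0.0836$.

For $e^{\epsilon}=2$ we have $q^*_{11}/\lambda_1=0.55/0.1=5.5>2$. Here
$\mathbf q^*$ is not feasible for \eqref{eq:problem}, which is a counterexample
to the unrestricted statement.

\section{Conclusion}\label{sec:con}

Under LIP, the MSE exceeds $(1-\beta^2)\sigma^2$ by a sum of squares weighted
by privacy slacks, and the mechanism of Jiang, Li and Tandon makes this sum
zero. This proves that the mechanism is optimal whenever it is private, and
that it is unique up to splitting outputs. For priors that violate
\eqref{eq:range}, the lower bound on the MSE remains valid but is not attained,
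and we do not determine the optimum.

\appendices

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\begin{proof}
Write $s_{mk}=q_{mk}-e^{-\epsilon}\lambda_k$.

\emph{Step 1: splittings.} Let $\mathbf q$ be a splitting of $\mathbf q^*$. For
$k\in\mathcal Y_j$, \eqref{eq:split} gives $\lambda_k=P_jr_k$, and hence
\[
\frac{q_{mk}}{\lambda_k}=\frac{q^*_{mj}}{P_j},\qquad
s_{mk}=\beta r_k\ind{m=j}.
\]
Every $\mathcal Y_j$ is nonempty, so the first equality shows that $\mathbf q$
is $\epsilon$-LIP exactly when $\mathbf q^*$ is, that is, exactly under
\eqref{eq:range}. By the second, the sum in \eqref{eq:id} is nonnegative and
vanishes when $\hat x_k=\beta a_j$ on each $\mathcal Y_j$. By \eqref{eq:mmse},
$\Var(E[X|Y])=\beta^2\sigma^2$.

\emph{Step 2: equality forces a splitting.} Let $\mathbf q$ be $\epsilon$-LIP
with $\Var(E[X|Y])=\beta^2\sigma^2$, and take $\hat X=E[X|Y]$. The slacks are
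nonnegative and satisfy
\begin{equation}\label{eq:sums}
\sum_mP_ms_{mk}=\beta\lambda_k>0,\qquad \sum_ks_{mk}=\beta .
\end{equation}
The sum in \eqref{eq:id} is zero, so $s_{mk}>0$ implies $\hat x_k=\beta a_m$.
The $a_m$ are distinct. Together with the first equality in \eqref{eq:sums},
this shows that each $k$ has exactly one index $j$ with $s_{jk}>0$, and that
$s_{jk}=\beta\lambda_k/P_j$. Place $k$ in $\mathcal Y_j$ and set
$r_k=\lambda_k/P_j$. The second equality in \eqref{eq:sums} gives
$\sum_{k\in\mathcal Y_j}r_k=1$ for every $j$. Finally, for $k\in\mathcal Y_j$,
\[
q_{mk}=s_{mk}+e^{-\epsilon}\lambda_k
=\bigl(\beta\,\ind{m=j}+e^{-\epsilon}P_j\bigr)r_k=q^*_{mj}r_k .
\]
Thus $\mathbf q$ is a splitting of $\mathbf q^*$.

By the two steps, a private mechanism attains the bound of
Theorem~\ref{thm:main}(i) exactly when it is a splitting, and splittings are
private exactly under \eqref{eq:range}. Both assertions follow.
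\end{proof}

\end{document}
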